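# Almost Sure Divergence of Randomized Block Bregman Proximal Gradient Descent for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise two-references Bregman proximal gradient (B2B) method of Gao, Lu, Liu and Chu solves nonnegative matrix factorization (NMF) by minimizing over one column of a factor at a time. Its greedy and randomized variants come with the same guarantee, under the assumption that the iterates are bounded. We ask whether this assumption can fail, and find that the two rules differ once it is dropped. On a $126\times126$ instance with inner dimension $12$, the randomized method diverges exponentially with probability one, and its expected optimality gap grows exponentially. The cyclic method also diverges on this instance. In contrast, the greedy method reaches gap $\epsilon$ in $\mathcal O(\epsilon^{-4})$ iterations on every instance. With an arbitrarily small relative threshold in the definition of a valid coordinate, its iterates always converge to a critical point.

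## I. Introduction

This paper concerns the NMF problem

$$
\text{minimize } f(\mathbf x)=\tfrac12\|UV^T-A\|_F^2\quad\text{subject to } \mathbf x=(U,V)\ge0, \tag{1}
$$

where $A\in\mathbb R_+^{m\times m'}$ and each factor has $R$ columns. The $s=2R$ columns $u_c,v_c$ serve as blocks.

Exact cyclic minimization over these blocks is known as HALS or rank-one residue iteration [2], [3]. In [1], the authors obtain the same update from their B2B method and combine it with a *greedy* or a *randomized* rule. For both rules they state a rate $\mathcal O(\sqrt{s/k})$ for the projected gradient, and convergence of the whole sequence. These statements assume bounded iterates and uniformly strongly convex reference functions. Descent alone gives neither, because $f$ is invariant under $(u_c,v_c)\mapsto(ru_c,v_c/r)$.

Earlier work deals with this invariance by an assumption or by a safeguard. In [5], convergence of the cyclic iteration is proved when the columns stay bounded and away from zero. Its authors observe that columns might vanish or blow up, and modify the method accordingly. Other analyses rescale the factors [3], [6] or impose a positive lower bound on their entries [4]. In [7], the projected gradient method is shown to converge on (1) without a boundedness assumption, provided that its constant stepsize is small enough. That argument follows the gradient flow and does not cover exact block minimization.

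We know of no result that decides whether the unmodified randomized method needs the assumption. One might expect that it does not, since a random order treats $u_c$ and $v_c$ alike and destroys any carefully timed pattern. Indeed, every finite sequence of blocks eventually occurs, so a counterexample has to survive all of them. Our contributions are the following.

**Almost sure divergence:** we construct an instance on which the randomized method has no limit point, with probability one. The expected optimality gap, which the rate in [1] is meant to control, tends to infinity.

**Cyclic divergence:** unnormalized HALS diverges on the same instance.

**Unconditional guarantees for the greedy rule:** we prove an explicit complexity bound for the unmodified greedy method, and global convergence for a thresholded version, from every initial point.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[\cdot]_+$ for the positive part, $\mathbf 1$ for the all-ones vector, and $E=UV^T-A$. The projected gradient $\nabla^Pf(\mathbf x)$ has entries $\nabla_if(\mathbf x)$ if $x_i>0$ and $\min\{0,\nabla_if(\mathbf x)\}$ if $x_i=0$. Its norm is the *optimality gap*. A coordinate is *valid* if its projected gradient is nonzero.

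### B. The B2B Method for NMF

One iteration performs one of the updates

$$
u_c^+=\big[u_c-Ev_c/\|v_c\|^2\big]_+,\qquad v_c^+=\big[v_c-E^Tu_c/\|u_c\|^2\big]_+ . \tag{2}
$$

A block whose partner is zero is left unchanged. The randomized rule draws blocks independently and uniformly. The cyclic rule uses the order $u_1,\dots,u_R,v_1,\dots,v_R$. The greedy rule takes a block whose projected gradient has the largest norm.

Since (2) minimizes a convex quadratic exactly, the projected gradient of the updated block becomes zero, and

$$
f(\mathbf x)-f(\mathbf x^+)\ge\tfrac12\|E^+-E\|^2. \tag{3}
$$

### C. Two Tools

Given a sequence of indices from a finite set, we cut it into consecutive *epochs*, each ending as soon as it contains every index. The first lemma is a variant of the boundedness theorems for successive affine projections [8], [9]. Its constants do not depend on the lengths of the epochs.

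**Lemma 1.** Let subspaces $\mathcal W_1,\dots,\mathcal W_p$ span a Euclidean space, and let $P_j$ be the orthogonal projector onto $\mathcal W_j^\perp$. There are $q<1$ and $C$ with the following property. If $\xi^{k+1}=P_{j_k}\xi^k+w^k$ with $w^k\in\mathcal W_{j_k}$ and $\|w^k\|\le\eta$, then

$$\|\xi^k\|\le q^{e(k)}\|\xi^0\|+C\eta,$$

where $e(k)$ counts the epochs completed in the first $k$ steps.

**Lemma 2** ([10, Theorem 3 and Lemma 6])**.** Let $F$ be proper, lower semicontinuous and semialgebraic, and equal to $F_\infty$ on a nonempty compact set $\Omega$. There are $\eta>0$ and a concave function $\varphi\ge0$, differentiable on $(0,\eta)$ with $\varphi'>0$, such that

$$\varphi'(F(y)-F_\infty)\operatorname{dist}(0,\partial F(y))\ge1$$

whenever $\operatorname{dist}(y,\Omega)<\eta$ and $0<F(y)-F_\infty<\eta$.

## III. Divergence of the Randomized and Cyclic Rules

The following theorem is our main result.

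**Theorem 1 (Divergence).** There are $A\in\mathbb R_+^{126\times126}$, an initial point with $R=12$, and constants $\nu,\nu'>0$ such that no column ever vanishes and the following hold.

- (*i*) Under the randomized rule, with probability one, every term $u_c^k(v_c^k)^T$ converges, but
$$\liminf_{k\to\infty}\frac{\log\|V^k\|}{k}\ge\nu,\qquad \limsup_{k\to\infty}\frac{\log\|\nabla^Pf(\mathbf x^k)\|}{k}\ge\nu .$$
- (*ii*) Under the randomized rule, $\mathbb E\|\nabla^Pf(\mathbf x^k)\|\ge\nu'e^{\nu k}$ for all $k$.
- (*iii*) Under the cyclic rule, $\liminf_k k^{-1}\log\|V^k\|\ge\nu$.

The instance depends on a small parameter $\delta$. Eleven *large* components converge along a nearly flat direction, at a rate of order $\delta^3$ per step. They leave a vanishing deficit on a $3\times3$ submatrix, which a twelfth, *small* component fits. One entry of the deficit is the difference of two variables that are updated at different times, so it fluctuates by a relative amount of order $\delta$. These fluctuations move scale from the left factor of the small component to its right factor at a rate of order $\delta^2$, which beats the decay.

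Throughout, $\delta$ is sufficiently small. The positive constants $\kappa,C$ and those in $O(\cdot)$ do not depend on $\delta$. The positive constants $\kappa_*,C_*$ may depend on the instance and the initial point. No constant depends on $k$ or on the order of the blocks.

### A. Construction of the Instance

There are $123$ *outer* indices and three *core* indices, the latter labelled $0,1,2$. The large components are three *carriers* $d_0,d_1,d_2$ and eight *sensors*. Each sensor $c$ has a core cell $(i_c,j_c)$ and a weight $\omega_c$.

| Cells | Sensors | Weights |
|---|---|---|
| $(0,0)$ | two, called $c_+$ and $c_-$ | $1+\delta^2$ and $1$ |
| $(0,1),(0,2)$ | one each | $\delta^2$ |
| $(1,1),(1,2),(2,1),(2,2)$ | one each | $\delta^4$ |

Fix a unit vector $h\in\mathbb R^{11}$ that is orthogonal to $\mathbf 1$ and has no zero entry. Let $W\in\mathbb R_+^{123\times11}$ consist of

- the $110$ rows $w^{c,d}=\mathbf 1-e_c+e_d$ with $c\ne d$;
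- the $11$ rows of the positive invertible matrix $P=\mathbf 1\mathbf 1^T+2I-hh^T$;
- two final rows equal to $2\cdot\mathbf 1$.

For each $c$, the ten rows $w^{c,d}$ form a basis of $e_c^\perp$. Their $c$-th entries are the only zeros in column $c$ of $W$.

Let $U_\theta,V_\theta\in\mathbb R_+^{126\times11}$ equal $W$ on the outer indices. Their only nonzero core entries are

$$U_\theta(i,d_i)=\rho,\qquad U_\theta(i_c,c)=\theta^2,\qquad V_\theta(j_c,c)=\theta\omega_c,$$

where $c$ runs over the sensors. An entry of the factors is *free* if it is positive for $\theta>0$.

For nearby factors supported on the free entries, write the $c$-th term as $\sigma_c\tilde u_c\tilde v_c^T$, with the last outer entries of $\tilde u_c$ and $\tilde v_c$ equal to $2$. Let $z$ list the $\sigma_c$ and the other free entries of $\tilde u_c,\tilde v_c$, minus their values at $(U_\theta,V_\theta)$. The updates (2) commute with rescaling, so we can follow them in these coordinates. The block $u_c$ consists of $\sigma_c$ and $\tilde u_c$, and the block $v_c$ consists of $\sigma_c$ and $\tilde v_c$.

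The next lemma creates one flat direction that moves every block.

**Lemma 3.** There are $\rho>0$ and a matrix $E_0$, both independent of $\delta$, with the following properties. The matrix $E_0$ is supported on the outer block, where $|E_0|<WW^T$ entrywise and $E_0W=E_0^TW=0$. Let $H_0$ and $K$ be the Hessians in $z$ of (1), at $z=0$ and $\theta=0$, for the data $U_0V_0^T-E_0$ and $U_0V_0^T$ respectively. Then:

- (*i*) $K\succ0$, $H_0\succeq0$, and $\ker H_0$ is spanned by a unit vector $z^*$.
- (*ii*) Each of the $22$ large blocks has a coordinate, belonging to no other block, at which $z^*\ne0$.
- (*iii*) At the entry $(i_c,c)$ of $U$, the vector $z^*$ equals some $\gamma>0$ for $c=c_-$, and $-\gamma$ for the other sensors.

From now on $\theta=\delta^{10}$. Vectors in $\mathbb R^3$ are identified with vectors supported on the core. Define

$$\mathcal K_r=\{a\in\mathbb R^3:\ a_1>0,\ |a_2-a_1|\le\delta^{1/2}a_1,\ 0\le a_0\le\delta^{-r}a_1\}.$$

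The next lemma gives a perturbation that holds all supports in place.

**Lemma 4.** There is a matrix $S$, zero on the core block, such that:

- (*i*) $SV_\theta$ and $S^TU_\theta$ vanish at the free entries of $U$ and $V$ respectively, and are positive at all other entries.
- (*ii*) For each $a\in\mathcal K_6$, both $Sa$ and $S^Ta$ are positive at all outer indices.

The data matrix is

$$
A=U_\theta V_\theta^T-(1-\delta^3)E_0-\lambda S. \tag{4}
$$

Each core row of $U_\theta$ or $V_\theta$ has at least two positive entries, and each row of $W$ has at most one zero. Hence $U_\theta V_\theta^T-(1-\delta^3)E_0$ is positive outside the core block. We fix $\lambda>0$ so small that $A\ge0$ and $\lambda\|S\|\le\theta$.

### B. A Region That Is Invariant under Every Order

Let the small component have factors $a,b$ supported on the core, and put $X=ab^T$. Let $f_0(z)$ be the objective without this component. Let $M=M(z)$ be the core block of $A$ minus the core block of the eleven large terms. Then

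$$
f=f_0(z)+\tfrac12\|X\|^2-\langle X,M(z)\rangle,\qquad \nabla f_0(0)=0,\qquad M(0)=0. \tag{5}
$$

The Hessian is affine in the data, so $H=\nabla^2f_0(0)=(1-\delta^3)H_0+\delta^3K+O(\theta)$. Therefore

$$
\|H-H_0\|\le C\delta^3,\qquad H\succeq\kappa\delta^3I. \tag{6}
$$

Write $z=tz^*+\xi$ with $\xi\perp z^*$. For a sensor $c$, let $\pi_c$ be the coordinate of $z$ at the entry $(i_c,c)$ of $U$, divided by the same coordinate of $z^*$. Thus $\pi_c=t+O(\|\xi\|)$. For $\|z\|\le\theta^2$, expanding the products gives $M_{10}=M_{20}=0$ and

$$
\begin{aligned}
M_{00}&=\theta\gamma\big((1+\delta^2)\pi_{c_+}-\pi_{c_-}\big)+O(\theta^2\|z\|),\\
M_{i_cj_c}&=\theta\gamma\,\omega_c\pi_c+O(\theta^2\|z\|)\qquad(c\ne c_\pm).
\end{aligned}\tag{7}
$$

The same formulas hold for the linear part $\mathcal Lz$ of $M(z)$.

**Proposition 1.** There is $t_*>0$ with the following property. Suppose that initially

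$$0<t\le t_*,\qquad \|\xi\|\le\delta^{2/3}t,\qquad a\in\mathcal K_6,\qquad b\in\mathcal K_2,\qquad\|X\|\le\theta t.$$

Then, for every order of the blocks and at all times:

- (*i*) The large components keep their supports, $a\in\mathcal K_6$, and $b\in\mathcal K_2$. The small component is updated by
$$a^+=[Mb]_+/\|b\|^2,\qquad b^+=[M^Ta]_+/\|a\|^2. \tag{8}$$
- (*ii*) $t>0$, $\|z\|\le\theta^2$, and $\|\xi\|\le C\delta^{2/3}t$.
- (*iii*) $\kappa_*t\le\|X\|\le C_*t$.

The delicate case is a long stretch in which the small component is not selected. The frozen matrix $X$ then acts as a constant force on the other components. The proof shows that this force stops the decay of $t$ before the region can be left.

### C. Drift of the Scale

Put $\hat a=a/\|a\|$ and $\hat b=b/\|b\|$, and let $\mathcal F_k$ be the history up to time $k$. By (8), an update of $a$ multiplies $\|a\|$ by $\|[M\hat b]_+\|/\|X\|$, and similarly for $b$. Under the randomized rule, the conditional mean increment of $\log(\|b\|/\|a\|)$ is therefore

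$$
\frac{\Delta}{s},\qquad\text{where }\ \Delta=\log\frac{\|[M^T\hat a]_+\|}{\|[M\hat b]_+\|}. \tag{9}
$$

**Proposition 2.** Start as in Proposition 1, use the randomized rule, and let

$$Z_k=\log(\|b^k\|/\|a^k\|)+3\log t^k,\qquad T=\lceil\delta^{-1/4}\rceil.$$

For every $k$:

- (*i*) $\mathbb E[Z_{k+T+1}-Z_{k+T}\mid\mathcal F_k]\ge\kappa\delta^2$.
- (*ii*) With conditional probability at least $\kappa$ given $\mathcal F_k$, both
$$\|\nabla^Pf(\mathbf x^{k+T})\|\ge\kappa_*\|b^{k+T}\|\,t^{k+T}\quad\text{and}\quad f(\mathbf x^k)-f(\mathbf x^{k+T})\ge\kappa_*(t^k)^2.$$

Theorem 1(*i*) follows from this proposition and the law of large numbers for martingales.

**Remark 1.**

- (*i*) Initial zeros are not essential. Take a point as in Proposition 1 with $\xi=0$ and $t\le t_*/2$. After one cyclic sweep, $\|\xi\|=O(\delta^3t)$ and all the initial inequalities hold strictly. The sweep is continuous, and by Lemma 4 it also clips small entries outside the prescribed supports to zero. Hence, from an open set of positive initial points, the cyclic method diverges and the randomized method diverges with positive probability.
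- (*ii*) Theorem 1 does not contradict [1], whose hypotheses exclude it. It shows that those hypotheses can fail on NMF itself. It also does not exclude a small gap at occasional random times.

## IV. Guarantees for the Greedy Rule

The divergence above is driven by updates of a block whose partner is tiny. Such a block has a tiny gradient, so the greedy rule does not select it until the gap is small.

**Theorem 2 (Complexity of greedy B2B).** Let $\Theta=\max\{\|A\|,\|E^0\|\}$. Let $\epsilon>0$ be small enough that all initial columns have norm at most $\sqrt s\,\Theta^2/\epsilon$. Then the greedy method reaches a point with $\|\nabla^Pf\|<\epsilon$ within $36s^4\Theta^6/\epsilon^4$ iterations.

To obtain convergence of the factors, fix $\vartheta\in(0,1]$. Call a valid coordinate *$\vartheta$-valid* if the magnitude of its projected gradient is at least $\vartheta$ times the largest one in its block. The method of [1] corresponds to $\vartheta=0$.

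**Theorem 3 (Global convergence).** Let the greedy method apply (2) only to the $\vartheta$-valid coordinates of the selected block. For every $A\ge0$ and every $\mathbf x^0\ge0$, the sequence $\{\mathbf x^k\}$ has finite length and converges to a critical point. Moreover, $\sum_k\|\nabla^Pf(\mathbf x^k)\|<\infty$, so $\min_{j\le k}\|\nabla^Pf(\mathbf x^j)\|=o(1/k)$.

The proof combines the strong descent argument of [11] with a Łojasiewicz inequality weighted by $1+\|\mathbf x\|$. This weight is familiar from the study of critical values at infinity [12].

## V. Concluding Remarks

We have shown that random block selection does not keep the factors of NMF bounded, and that the greedy rule has unconditional guarantees. Rebalancing each pair $(u_c,v_c)$ removes the divergence without changing the rank-one terms produced by the randomized or cyclic rule. Theorem 1 shows that some such safeguard is necessary in the worst case.

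The data in Theorem 1 are specially chosen, and the growth rate is very small. We have not determined the smallest $R$ that allows divergence, the best exponent in Theorem 2, or whether Theorem 3 holds for $\vartheta=0$.

## VI. Appendix

### A. Proof of Lemma 1

We use induction on $p$, applying the hypothesis to each proper subfamily inside its span. For $p=1$, we have $P_1=0$ and the claim is clear.

The product of projectors over an epoch has the form $P_jB$, where $B$ contains every index except $j$. Let $\mathcal V=\sum_{i\ne j}\mathcal W_i$. Then $B$ is the identity on $\mathcal V^\perp$, and it maps $\mathcal V$ to itself with norm at most $q'<1$. Also $q''=\|P_j|_{\mathcal V^\perp}\|<1$, because $\mathcal V^\perp\cap\mathcal W_j^\perp=\{0\}$. If a unit vector $\xi$ has a component of norm $r$ in $\mathcal V$, then

$$\|P_jB\xi\|\le\min\Big\{\sqrt{1-(1-q'^2)r^2},\ r+q''\Big\}.$$

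The right side is bounded by some $q<1$, uniformly in $r$ and $j$.

All steps of an epoch except the last use a proper subfamily. So the forcing in one epoch, complete or not, contributes at most $(C'+1)\eta$, where $C'$ comes from the induction hypothesis. By linearity, summing a geometric series gives the claim. ∎

### B. Proof of Lemma 3

On $\mathbf 1^\perp$, the matrix $W^TW$ equals $26I-3hh^T$, and its eigenvalue at $\mathbf 1$ is larger than $26$. Its smallest eigenvalue is therefore $23$, and is simple. Let $\tau$ be the largest number for which

$$\psi(\alpha,\beta)=\|V_0\alpha\|^2+\|U_0\beta\|^2-2\tau\alpha^T\beta$$

is positive semidefinite. For $\rho=0$, we have $\tau=23$ and the kernel is spanned by $(h,h)$. By continuity, we can fix $\rho>0$ so that $\tau<24$ and the kernel is spanned by a pair $(\alpha^*,\beta^*)$ with no zero entry.

Define $Q\in\mathbb R^{11\times11}$ as follows. For a sensor $c$, put $Q(d_{i_c},c)=\varepsilon$ if $c=c_-$, and $Q(d_{i_c},c)=-\varepsilon$ otherwise. All other entries are zero. We choose unit vectors $\zeta,\zeta'$, supported on the outer indices and orthogonal to the columns of $W$, so that

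$$
\dot U^*=\zeta\alpha^{*T}+U_0Q,\qquad \dot V^*=\zeta'\beta^{*T}-V_0Q^T \tag{10}
$$

vanish at the zeros of $W$.

This requirement prescribes entries of size $O(\varepsilon)$ on the rows $w^{c,d}$. Orthogonality is then arranged by entries of size $O(\varepsilon)$ on the rows of $P$. Two opposite entries on the final rows give unit norm. The pair (10) also vanishes at the core entries that are not free.

Put $E_0=-\tau\zeta\zeta'^T$. As $\varepsilon\to0$, $|E_0|$ tends to $\tau/2<44$ on the final $2\times2$ outer block and to zero elsewhere. We fix $\varepsilon>0$ with $|E_0|<WW^T$.

Decompose an arbitrary direction as

$$\dot U=U_0Q_1+\zeta\alpha^T+U_\perp,\qquad \dot V=V_0Q_2^T+\zeta'\beta^T+V_\perp,$$

where the columns of $U_\perp$ are orthogonal to $U_0$ and $\zeta$, and likewise for $V_\perp$. The Hessian form $\|\dot UV_0^T+U_0\dot V^T\|^2+2\langle E_0,\dot U\dot V^T\rangle$ equals

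$$\|U_0(Q_1+Q_2)V_0^T\|^2+\|U_\perp V_0^T\|^2+\|U_0V_\perp^T\|^2+\psi(\alpha,\beta).$$

It is nonnegative. Each vector in its kernel is a multiple of (10) plus a pair $(U_0D,-V_0D^T)$. If such a vector is supported on the free entries, then $\langle w^{c,d},De_c\rangle=0$ for all $d\ne c$, so $D$ is diagonal. Diagonal $D$ are the rescalings, which the coordinates $z$ remove.

This proves (*i*) for $H_0$. The same computation with $\tau$ replaced by $0$ proves it for $K$. Since $\alpha_c^*\beta_c^*\ne0$, no column of (10) is a multiple of the corresponding column of $U_0$ or $V_0$, which gives (*ii*). Finally, $\dot U^*(i_c,c)=\pm\rho\varepsilon$. Rescaling does not affect these entries because $U_0(i_c,c)=0$, which gives (*iii*). ∎

### C. Proof of Lemma 4

For $j=0,1,2$, choose $y_j\in\mathbb R_+^{11}$ that vanishes exactly at the components that are free in core row $j$ of $V$. No component is free in both rows $1$ and $2$, so we may require $y_1+y_2=W^T\mathbf 1$. Put

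$$\ell_0=\delta^7W(W^TW)^{-1}y_0,\qquad \ell_1=W(W^TW)^{-1}y_1,\qquad \ell_2=\mathbf 1-\ell_1 .$$

Use $B=[\ell_0,\ell_1,\ell_2]$ as the outer part of the core columns of $S$. Then the core rows of $S^TU_\theta$ satisfy (*i*). Also $Ba=a_1(\mathbf 1+O(\delta^{1/2}))>0$ for $a\in\mathcal K_6$. Construct $B'$, the outer part of the core columns of $S^T$, in the same way from the pattern of $U$. This proves (*ii*).

Let $U^\circ,V^\circ$ be the core parts of $U_\theta,V_\theta$. It remains to find the outer block $S_o$ with

$$S_oW=\Lambda-BV^\circ,\qquad S_o^TW=\Lambda'-B'U^\circ,$$

where $\Lambda,\Lambda'$ are positive at the zeros of $W$ and vanish elsewhere. Since $W$ has full column rank, this system is solvable exactly when

$$W^T\Lambda=\Lambda'^TW+W^TBV^\circ-(W^TB'U^\circ)^T.$$

The last two matrices have zero diagonal by construction. The map $\Lambda\mapsto W^T\Lambda$ is a bijection from matrices supported on the zeros of $W$ to matrices with zero diagonal. It sends the indicator $\Lambda_1$ of those zeros to the symmetric matrix $11(\mathbf 1\mathbf 1^T-I)$. So we can take $\Lambda'=r\Lambda_1$ and $\Lambda=r\Lambda_1+\Lambda_2$, with $\Lambda_2$ independent of $r$. A large $r$ gives the required signs. ∎

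### D. Proof of Proposition 1

*Step 1: localization.* Let $f^*=f_0(0)$. By (5), (6) and $\|\mathcal L\|\le C\theta$, near $(z,X)=0$ we have

$$
\kappa_*(\|z\|^2+\|X\|^2)\le f-f^*\le C_*(\|z\|^2+\|X\|^2). \tag{11}
$$

Suppose that $(z,X)$ is near $0$ and that $a,b$ lie in their cones. By Lemma 4, the partial derivatives are positive at the entries of the large components that are not free, and at the outer entries of the small component. These entries stay zero, which gives (8) and $\|X^+\|\le\|M\|$. The updates of large blocks are continuous and fix $(z,X)=0$, so the free entries stay positive.

Since $f$ never increases, (11) confines $(z,X)$ to any prescribed neighborhood of $0$ if $t_*$ is small. This holds for every iterate whose predecessors satisfy the cone conditions.

*Step 2: the cones.* Put $\mu=\theta\gamma\delta^2t$. If $\|\xi\|\le C\delta^{2/3}t$, then (7) gives $|M_{00}|\le C\delta^{-4/3}\mu$. Up to factors $1+O(\delta^{2/3})$, it also gives $M_{01},M_{02}=\mu$ and $M_{ij}=\delta^2\mu$ for $i,j\in\{1,2\}$.

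By (8), both $a_2^+/a_1^+$ and $b_2^+/b_1^+$ equal $1+O(\delta^{2/3})$. Moreover, $b_0^+\le C\delta^{-4/3}b_1^+$ and $a_0^+\le C\delta^{-16/3}a_1^+$. So the cones are preserved as long as the bound on $\xi$ holds.

*Step 3: the basic estimates.* Put $g=\mathcal L^TX$. By (7), every cell satisfies $\mathcal L_{ij}z^*\ge\kappa\delta^2\|\mathcal L_{ij}\|$. Since $X\ge0$, and $\|X\|\le C_*X_{11}$ in the cones,

$$
\langle g,z^*\rangle\ge\kappa\delta^2\|g\|,\qquad \|X\|\le C_*\|g\|. \tag{12}
$$

Call time $0$ and every update of the small component a *reset*. At a reset, $\|g\|\le C\theta^2\|z\|\le\delta^{10}\|z\|$. Between resets, $g$ is constant. Shrinking the neighborhood in Step 1, we also have

$$
\|\nabla_zf-(Hz-g)\|\le\delta^{10}(\|z\|+\|g\|). \tag{13}
$$

After an update of a large block, its part of $\nabla_zf$ is zero. Hence its part of $H_0z$ has norm at most $C\delta^3\|z\|+2\|g\|$.

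Apply Lemma 1 on $(z^*)^\perp$ with the inner product given by $H_0$. The subspaces are the projections of the coordinate subspaces of the $22$ large blocks, and epochs refer to these blocks only. At the end of any time interval containing $e$ complete epochs, we obtain

$$
\|\xi\|\le Cq^e\|\xi^{\rm start}\|+C\max\big(\delta^3\|z\|+\|g\|\big). \tag{14}
$$

Before the last step of an epoch, some block has not been selected. The last step also leaves some block unselected. By Lemma 3(*ii*), within one epoch or one step,

$$
|t-t^{\rm start}|\le C\max\|\xi\|. \tag{15}
$$

*Step 4: rounds.* A *round* consists of $N=\lceil\log^2\delta\rceil$ epochs, so that $q^N\le\delta^{10}$. We prove by induction that at the start of each round

$$
t>0,\qquad\|\xi\|\le\delta^{2/3}t,\qquad\|g\|\le\delta^{3/4}t. \tag{16}
$$

This holds at time $0$. Suppose that it holds at the start of a round, where $t=t_0$. Let $Y$ be the largest value of $\|z\|$ so far in this round. By (14) and (15),

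$$\max\|\xi\|\le C(\delta^{2/3}t_0+\delta^3Y),\qquad |t-t_0|\le CN\max\|\xi\|.$$

These inequalities force $Y\le2t_0$, and hence

$$
\|\xi\|\le C\delta^{2/3}t_0,\qquad|t-t_0|\le\delta^{1/2}t_0. \tag{17}
$$

Together with Steps 1 and 2, this applies successively to every step of the round. If the round ends, (14) gives $\|\xi\|\le C\delta^{3/4}t_0\le\delta^{2/3}t$ there. Only the last inequality of (16) remains.

*Step 5: a frozen small component.* Let $k_0$ be the latest reset, and write $\bar z=H^{-1}g=\bar tz^*+\bar\xi$ with $\bar\xi\perp z^*$. From (6),

$$\|\bar\xi\|\le C(\|g\|+\delta^3|\bar t|),\qquad \langle g,z^*\rangle=\bar t\,z^{*T}Hz^*+O(\delta^3\|\bar\xi\|).$$

With (12), these give

$$\kappa\|g\|/\delta\le\bar t\le C\|g\|/\delta^3,\qquad \|\bar\xi\|\le C\delta\bar t.$$

In particular, $\bar t\le t^{k_0}/2$. It suffices to show that $t\ge\bar t/2$ at the end of the current round, since then $\|g\|\le C\delta t$.

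If every round that has ended since $k_0$ ended with $t\ge\bar t$, we are done. Otherwise consider the first one that ended with $t<\bar t$. By (17), it does not contain $k_0$, and it ends with $|t-\bar t|\le2\delta^{1/2}\bar t$.

During that round, (6) and (13) show that each updated block of $H_0(z-\bar z)$ is $O(\delta^3\bar t)$. Lemma 1 therefore gives $\|\xi-\bar\xi\|\le C\delta^3\bar t$ at its end. At that time,

$$\Psi(z):=(z-\bar z)^TH(z-\bar z)\le C\delta^4\bar t^{\,2}.$$

For fixed $X$, the function $f$ differs from a constant plus $\Psi/2$ by at most $\delta^4\|z\|^2$, provided the neighborhood is small enough. Since $f$ never increases, until the next reset we have

$$\kappa\delta^3\|z-\bar z\|^2\le\Psi(z)\le C\delta^4\big(\bar t^{\,2}+\|z-\bar z\|^2\big).$$

Thus $\|z-\bar z\|\le C\delta^{1/2}\bar t$, and $t\ge\bar t/2$. This completes the induction and proves (*i*) and (*ii*).

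The upper bound in (*iii*) follows from (12), (16), (17) and the bound at resets. For the lower bound, (8) and Step 2 give $\|X\|\ge\kappa_*t^{k_0}$ at the latest reset $k_0$. Also, (11) and monotonicity give $t\le C_*t^{k_0}$ afterwards. ∎

### E. Proof of Proposition 2

By Step 2 above, both norms in (9) lie between $\kappa\delta^4\mu$ and $C\delta^{-2}\mu$. Hence $|\Delta|\le C\log(1/\delta)$ at all times. By (15), one step changes $\log t$ by $O(\delta^{2/3})$. So $t$ changes by a factor $1+o(1)$ over any window of $T+1$ steps.

*Settled windows.* Such a window is *settled* once it has contained, in this order, a reset, $N$ epochs, and an update of $a$. After the reset, $\|g\|\le C\delta^{10}t$ for the rest of the window. After the $N$ epochs, (14) gives $\|\xi\|\le C\delta^3t$ for the rest of the window.

Let $M_0$ denote row $0$ of $M$. By (7) and (8), in a settled window we have $M\ge0$, rows $1$ and $2$ of $M$ are $O(\delta^2\mu)$, and

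$$
M_0=\mu(\mathbf 1+O(\delta)),\qquad \hat a=e_0+O(\delta^2),\qquad\|X\|\le C\mu. \tag{18}
$$

One step now changes $\log t$ by $O(\delta^3)$. Let $\phi$ be the angle between $b$ and $M_0$. Then

$$
\|M^T\hat a\|\ge(1-C\delta^4)\|M_0\|,\qquad \|M\hat b\|^2\le(\cos^2\phi+C\delta^4)\|M_0\|^2. \tag{19}
$$

Consequently, $\Delta\ge\frac12\sin^2\phi-C\delta^4$.

*A short word that creates an angle.* In a settled window, (5), (6) and (13) give

$$
f-f^*=\tfrac12(z^{*T}Hz^*)\,t^2+O(\delta^6t^2),\qquad \langle\nabla_zf,z^*\rangle\ge\kappa\delta^3t. \tag{20}
$$

Consider one sweep through the large blocks. By (3), each step lowers $f$ by at least $\kappa\|z^+-z\|^2$. Each partial gradient vanishes at some time in the sweep, and $\nabla_zf$ is $C$-Lipschitz. So the sweep lowers $f$ by at least $\kappa\|\nabla_zf\|^2\ge\kappa\delta^6t^2$.

By (20), $L$ sweeps lower $t$, and hence $\pi_{c_+}$, by at least $(\kappa L-C)\delta^3t$. Fix $L$, independently of $\delta$, with $\kappa L-C\ge1$. Then one of the $L$ updates of $u_{c_+}$ changes $\pi_{c_+}$ by at least $\delta^3t/L$.

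Stop the sweeps at that update, and insert an update of $b$ just before it. The insertion changes $X$ by $O(\mu)$, so it changes the outcome of the final update by only $O(\theta^2t)$. Repeat the final block, which has no further effect, until the word has length $\ell=22L+1$.

After the inserted update, $X=\hat a\hat a^TM$. Its row $0$ is parallel to $b$ and equals $M_0+O(\delta^4\mu)$. The final update changes $M_{00}$ by at least $\kappa\delta\mu$ and changes no other entry of $M$. By (18), at the end of the word

$$\sin\phi\ge\kappa\delta,\qquad |\partial f/\partial a_0|=|((X-M)b)_0|\ge\kappa\delta\mu\|b\|.$$

Since $a_0>0$, this derivative is an entry of $\nabla^Pf$. By (3), the word also lowers $f$ by at least $\kappa\delta^2\mu^2$.

*Probabilities.* Split the first $T-\ell$ steps after time $k$ into $N+2$ segments of length at least $\delta^{-1/5}$. If each segment contains all $s$ blocks, the window is settled. This fails with probability at most

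$$(N+2)\,s\,(1-1/s)^{\delta^{-1/5}}\le\delta^4.$$

Given a settled state, the next $\ell$ steps spell its word with probability $s^{-\ell}$. This proves (*ii*). By (9), the expectation in (*i*) is at least

$$\kappa\delta^2-C\delta^3-C\delta^4\log(1/\delta),$$

which proves (*i*) for small $\delta$. ∎

### F. Proof of Theorem 1

Use the data (4) and an initial point as in Proposition 1. Number the twelve components so that $c_+$ precedes the small component and $c_-$ follows it.

(*i*) By Proposition 1 and (15), the increments of $Z_k$ are bounded, and

$$
|Z_k-2\log(\|b^k\|t^k)|\le C_*. \tag{21}
$$

Let $D_k=Z_{k+T+1}-Z_{k+T}$. Along each residue class of $k$ modulo $T+1$, the variables $D_k-\mathbb E[D_k\mid\mathcal F_k]$ are bounded martingale differences. The strong law and Proposition 2(*i*) give $\liminf Z_k/k\ge\kappa\delta^2$ almost surely. Since $t^k$ is bounded, both $\|b^k\|t^k$ and $\|b^k\|$ grow exponentially.

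By the conditional Borel–Cantelli lemma, the event in Proposition 2(*ii*) occurs infinitely often. This proves the claim about the gap. By (11) and Proposition 1, each occurrence also reduces $f-f^*$ by a fixed fraction. Hence $(z,X)\to0$, and every rank-one term converges.

(*ii*) Proposition 2, (21) and Jensen's inequality give

$$\mathbb E\|\nabla^Pf(\mathbf x^{k+T})\|\ge\kappa_*\,\mathbb E\,e^{Z_k/2}\ge\kappa_*e^{\kappa\delta^2k}.$$

The first $T$ expectations are also positive, because critical points are fixed by every update.

(*iii*) Under the cyclic rule, every state after the first $T$ steps lies in a settled window. In sweep $r$, let $M_0$ and $M_0'$ be row $0$ of $M$ at the updates of $a$ and $b$. By (19), this sweep multiplies $\|b\|$ by at least $(1-C\delta^4)\|M_0'\|/\|M_0\|$.

Between those two updates, $\pi_{c_+}$ is unchanged. The variable $\pi_{c_-}$ makes its only move of the sweep, say from $\pi^{r-1}$ to $\pi^r$. Every $\pi_c$ changes by $O(\delta^3t)$. So (7) and (18) give

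$$\log\frac{\|M_0'\|}{\|M_0\|}=\frac1{3\delta^2}\log\frac{\pi^{r-1}}{\pi^r}+O(\delta^2).$$

The two resets in a sweep change $\nabla_zf$ by only $O(\theta^2t)$. Thus the argument after (20) applies, and each sweep multiplies $f-f^*$ by at most $1-\kappa\delta^3$. It follows that $\pi^r\le C_*e^{-\kappa\delta^3r}$. Summing over $r$ sweeps yields

$$\log\|b\|\ge(\kappa\delta-C\delta^2)r-C_*,$$

which proves the claim. ∎

### G. Proof of Theorem 2

Write $p^k=\nabla^Pf(\mathbf x^k)$ and $\Gamma=\sqrt s\,\Theta^2/\epsilon$. Suppose that $\|p^k\|\ge\epsilon$ for all $k<n$.

If $v_c$ is selected at such a step, then $\epsilon/\sqrt s\le\|E^Tu_c\|\le\Theta\|u_c\|$. Also $0\le v_c^+\le A^Tu_c/\|u_c\|^2$ entrywise. Hence

$$\|v_c^+\|\le\Theta/\|u_c\|\le\Gamma.$$

The case of $u_c$ is symmetric, so all columns have norm at most $\Gamma$ up to time $n$.

The update of $v_c$ changes the gradient of each other block by at most $\Gamma\|E^+-E\|$. For the partner $u_c$ there is one more term, $E(v_c^+-v_c)$, whose norm is at most $\Theta\|E^+-E\|/\|u_c\|\le\Gamma\|E^+-E\|$. The coordinates of these blocks do not move, so their projected gradients change by no more than their gradients do.

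The selected block carries at least a fraction $1/s$ of $\|p^k\|^2$, and its projected gradient becomes zero. Therefore

$$\|p^{k+1}\|\le\sqrt{1-1/s}\,\|p^k\|+2\sqrt s\,\Gamma\|E^{k+1}-E^k\|.$$

By (3), $\sum_k\|E^{k+1}-E^k\|^2\le\Theta^2$. Also $\|p^0\|\le\sqrt s\,\Gamma\Theta$. Minkowski's inequality gives

$$\sqrt n\,\epsilon\le\Big(\sum_{k<n}\|p^k\|^2\Big)^{1/2}\le2s\cdot3\sqrt s\,\Gamma\Theta=\frac{6s^2\Theta^3}{\epsilon}.$$

Squaring proves the bound. ∎

### H. Proof of Theorem 3

If some $p^k$ is zero, the sequence is constant from then on. Otherwise $f(\mathbf x^k)$ decreases strictly to a limit $f_\infty$. An updated coordinate lowers $f$ by at least $\frac12|p_i^k|\,|x_i^{k+1}-x_i^k|$, and it satisfies $|p_i^k|\ge\vartheta\|p^k\|/\sqrt{s\max\{m,m'\}}$. Hence

$$
f(\mathbf x^k)-f(\mathbf x^{k+1})\ge\kappa_*\|p^k\|\,\|\mathbf x^{k+1}-\mathbf x^k\|. \tag{22}
$$

Define

$$F(r,\hat U,\hat V)=\tfrac12\Big\|\sum_cr_c^2\hat u_c\hat v_c^T-A\Big\|^2$$

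for $r\in\mathbb R^R$ and nonnegative unit vectors $\hat u_c,\hat v_c$, and put $F=\infty$ elsewhere. This function is lower semicontinuous and semialgebraic. Its sublevel sets are compact, since nonnegative terms cannot cancel.

Lift $\mathbf x$ to $y=(r,\hat U,\hat V)$ by normalizing the columns and setting $r_c=\sqrt{\|u_c\|\|v_c\|}$. For a zero column, use any nonnegative unit vector. Then $F(y)=f(\mathbf x)$. Let $p=\nabla^Pf(\mathbf x)$.

If $r_c=0$, all partial derivatives for component $c$ vanish. If $r_c>0$, adding normal vectors of the orthant to the partial gradients in $\hat u_c$ and $\hat v_c$ gives $\|u_c\|p_{u_c}$ and $\|v_c\|p_{v_c}$. Moreover,

$$\partial F/\partial r_c=2\langle p_{u_c},u_c\rangle/r_c=2\langle p_{v_c},v_c\rangle/r_c.$$

Since $\min\{\|u_c\|,\|v_c\|\}\le r_c$, this is at most $2\|p\|$ in magnitude. Therefore

$$\operatorname{dist}(0,\partial F(y))\le C_*(1+\|\mathbf x\|)\|p\|.$$

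Apply Lemma 2 to the set of cluster points of the lifted iterates, and put $\varphi_k=\varphi(f(\mathbf x^k)-f_\infty)$. By concavity and (22), for large $k$,

$$\frac{\|\mathbf x^{k+1}-\mathbf x^k\|}{1+\|\mathbf x^k\|}\le C_*(\varphi_k-\varphi_{k+1}).$$

The left side is thus summable, and it bounds the increments of $\log(1+\|\mathbf x^k\|)$ from above. So the sequence is bounded, and hence has finite length.

On this bounded sequence, $\nabla f$ is Lipschitz. The updated coordinates carry a fixed fraction of $\|p^k\|^2$, and their projected gradients become zero. Thus

$$\|p^{k+1}\|\le q_*\|p^k\|+C_*\|\mathbf x^{k+1}-\mathbf x^k\|$$

for some $q_*<1$, and $\sum_k\|p^k\|<\infty$. The gap is lower semicontinuous, so the limit is a critical point. ∎
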